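# Minimax-Optimal Uncertainty Sampling for Every Bounded Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty sampling needs a definition of uncertainty, and the definition should depend on the task. We give one for every bounded loss: the largest regularized ratio between the variance and the mean of a competing action's excess loss, under the predicted label distribution. For a well-specified class $\mathcal F$ and $n$ labels, sampling by this score and refitting by maximum likelihood gives excess risk of order $(\log|\mathcal F|)/n$ times one plus the *average* of the ratio at the true model. No margin condition, disagreement coefficient or convexity is required. A lower bound around every model shows that no active learner can improve this guarantee by more than $O(\log n)$. We also characterize the minimax risk of passive learning and the largest advantage that each loss allows. Up to the logarithm, the advantage disappears for mixable losses and has order $(n/\log|\mathcal F|)^{1/3}$ for every nontrivial task with finitely many actions. Finally, for every loss that is affine in a finite-dimensional label, a bounded density of the conditional mean suffices for the rate $\tilde O(1/n)$.

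## 1 Introduction

An active learner chooses which observations to label. In uncertainty sampling, it makes this choice from the current prediction alone, retrains, and repeats. Entropy, margin, predictive variance and predicted loss are all used as scores. It has been unclear which score a given task calls for, and how much is lost by restricting attention to such a simple procedure.

Most analyses begin with a given score for classification (Mussmann and Liang, 2018; Raj and Bach, 2022). Liu and Li (2023) unify them through the *equivalent loss* $\tilde\ell$, defined from a training loss $\ell$ and a query probability $U$ by $\nabla\tilde\ell=U\nabla\ell$. Their rates require $\tilde\ell$ to be convex, and their comparison with passive learning is between two upper bounds. They also show that $\tilde\ell$ need not exist beyond scalar predictions.

We start by reading their equation backwards: which $U$ makes the equivalent loss equal to the task loss? For smooth binary tasks the answer is a ratio of curvatures. For other tasks the equation may have no solution, but the ratio has a derivative-free form that always makes sense. This form determines the minimax risk of active learning.

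We prove four results. First, uncertainty sampling with this score has excess risk bounded by the average uncertainty of the true model (Theorem 1). Second, this average is also a lower bound for all active learners, for every task and around every model, up to one logarithm (Theorem 2). The same two theorems characterize passive learning. Third, we determine how much active learning can help for each loss, and show that the resulting gain is bounded exactly when the loss is mixable (Theorem 3). Fourth, we obtain a $\tilde O(1/n)$ rate over arbitrary compact decision sets, using only least squares and an optimization oracle (Theorem 4).

### 1.1 Related Works

**Active-learning theory.** For the binary 0–1 loss, Hanneke and Yang (2015) obtain nearly matching minimax bounds under standard noise conditions. Their high-noise bounds contain no disagreement coefficient. Hanneke (2025) removes that coefficient from the leading term of the agnostic bound. These results assume less about the labels than we do, but they concern one loss and use more elaborate algorithms.

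Guarantees for more general losses or for regression-based methods typically depend on a disagreement coefficient or an eluder dimension (Beygelzimer et al., 2009; Krishnamurthy et al., 2017; Zhu and Nowak, 2022; Sekhari et al., 2023). For a general class these factors can cancel all savings.

**Task-specific acquisition.** Liu et al. (2023) and Wan et al. (2026) study label acquisition for linear optimization over polyhedra. Huang et al. (2026) derive Bayesian acquisition objectives from a loss. Ziliaskopoulos et al. (2026) study the local curvature of averaged regret over polyhedra, which is related to our Theorem 4. We know of no earlier query rule with matching upper and lower bounds for all bounded losses.

**Tools.** Variance-to-mean ratios come from the Bernstein condition (Bartlett and Mendelson, 2006). Its connection to mixability (Vovk, 1998) is due to van Erven et al. (2015). Comparing regret with Hellinger distance follows Donoho and Liu (1991) and Foster et al. (2021). Our induction over rounds is in the spirit of inverse gap weighting with offline regression (Simchi-Levi and Xu, 2022). The lower bound combines Assouad's method with the hidden-region idea of Dasgupta (2005). Gaussian smoothing of an optimizer appears in Berthet et al. (2020).

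## 2 Problem Setup

Features and labels lie in standard Borel spaces $\mathcal X$ and $\mathcal Y$. A *task* consists of a compact metric action set $\mathcal A$ and a loss $L:\mathcal A\times\mathcal Y\to[0,1]$ that is continuous in the action and Borel in the label. Finite action sets are included. For a label distribution $p$, define the Bayes risk and the regret by
$$H(p)=\min_a\mathbb E_pL(a,Y),\qquad r(a,p)=\mathbb E_pL(a,Y)-H(p).$$
Fix a Borel choice $a_p$ of minimizer. The regret of having to act for two distributions at once is
$$J(q,q')=\min_a\frac{r(a,q)+r(a,q')}2=H\Big(\frac{q+q'}2\Big)-\frac{H(q)+H(q')}2 .$$
Put $\kappa=\sup J\le\frac12$. We assume $\kappa>0$, since otherwise there is nothing to learn. For the 0–1 loss, $\kappa=\frac12$.

A *model* $f$ maps features to label distributions. The data satisfy $X\sim\mathcal P_X$ and $Y\mid X\sim f^*(X)$. A decision rule $\pi$ has excess risk
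$$\mathcal E(\pi)=\mathbb E\,r(\pi(X),f^*(X)).$$
We use the Hellinger distance $h^2(p,q)=\frac12\int(\sqrt{dp}-\sqrt{dq})^2\le1$, which satisfies $\mathrm{TV}\le\sqrt2\,h$ and $2h^2\le\mathrm{KL}$.

We consider three kinds of learner, each with $n$ labels.

- **Passive learners** receive $n$ i.i.d. labeled observations.
- **Stream-based learners** see i.i.d. features and decide immediately whether to query each one. Our algorithms are of this kind and do not know $\mathcal P_X$.
- **General active learners** know $\mathcal P_X$, may query arbitrary features adaptively, and receive a fresh label at each query. Our active lower bound applies to them, and hence to stream-based and pool-based learners.

The letters $c,C$ denote positive universal constants.

## 3 Uncertainty Sampling for General Tasks

### 3.1 From Equivalent Loss to Uncertainty

For motivation, let $Y\in\{0,1\}$ and let $L$ be a smooth proper loss with $H''<0$. Its derivative in the reported probability $q$ is $|H''(q)|(q-y)$. The derivative of cross entropy is $(q-y)/(q(1-q))$. Training with cross entropy therefore has equivalent loss $L$ when the query weight is $q(1-q)|H''(q)|$.

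This weight can be written without derivatives. Let
$$\sigma^2(a,p)=\operatorname{Var}_p\big(L(a,Y)-L(a_p,Y)\big).$$
As the report $a$ tends to $p$, the ratio $\sigma^2(a,p)/r(a,p)$ tends to $2p(1-p)|H''(p)|$. For a general task we maximize this ratio over actions and regularize its denominator.

**Definition 1.** The *task uncertainty* of $p$ at resolution $\rho>0$ is
$$U_\rho(p)=\rho^2\Big(1+\max_a b_\rho(a,p)\Big),\qquad b_\rho(a,p)=\frac{\sigma^2(a,p)}{r(a,p)+\rho\,\sigma(a,p)},$$
with the conventions $0/0=0$ and $U_0=0$.

The ratio is continuous in $a$, so the measurable maximum theorem provides a Borel maximizer. Appendix A verifies the following examples.

**Example 1 (Multiclass 0–1 loss).** If $p_1\ge p_2$ are the two largest class probabilities, then
$$U_\rho(p)\asymp\rho^2\Big(1+\frac{p_1}{p_1-p_2+\rho\sqrt{p_1}}\Big),$$
uniformly in the number of classes. For two classes this has the inverse-margin form used by Cesa-Bianchi et al. (2006) and Raj and Bach (2022).

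**Example 2 (Quantile loss).** For the pinball loss at level $\tau\in(0,1)$ on $[0,1]$, let $F_p$ be the distribution function. Up to constants depending on $\tau$,
$$U_\rho(p)\asymp\rho^2\Big(1+\sup_a\frac{|a-a_p|}{|F_p(a)-\tau|+\rho}\Big).$$
The score is large where the predicted density near the quantile is small.

**Example 3 (Squared loss).** On $[0,1]$ we have $\rho^2\le U_\rho\le2\rho^2$, so the rule is essentially random sampling.

The next lemma explains the definition. Part (b) bounds the regret of trusting a prediction, and part (d) shows that comparable regret is unavoidable.

**Lemma 1.** Let $p,q$ be label distributions, $\rho>0$, and $\chi=1+h^2(p,q)/\rho^2$.

(a) $U_\rho(p)/\rho$ is nondecreasing in $\rho$, and $U_\rho(p)/\rho^2$ is nonincreasing. For $\rho\le1$, $\rho^2\le U_\rho(p)\le2\rho$.

(b) $r(a_p,q)\le4\chi U_\rho(p)$, and $r(a,q)\le2r(a,p)+8\chi U_\rho(p)$ for every $a$.

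(c) $U_\rho(q)\le53\chi U_\rho(p)$.

(d) For $\rho\le1$ there are distributions $q^\pm$, Borel in $(p,\rho)$, with
$$J(q^+,q^-)\ge\frac{\kappa}{20}\,U_\rho(p)\Big(1+\frac{h^2(p,q^+)+h^2(p,q^-)}{2\rho^2}\Big).$$

### 3.2 Generic Algorithm

**Algorithm 1** (Uncertainty sampling with retraining)

*Input:* an initial model $g_0$, batch sizes $N_0,N_1,\dots$, and a budget $n$.

For $i=0,1,\dots$, as long as $N_0+\dots+N_i\le n$:

1. Set $\gamma_i=2^{-i}$.
2. Query each arriving $X$ with probability $U_{\gamma_i}(g_i(X))/(2\gamma_i)$, until $N_i$ labels are obtained.
3. Fit a new model $g_{i+1}$, without importance weights.

*Output:* $\hat\pi(x)=a_{g_I(x)}$, where $g_I$ is the last model.

Given the past, the features queried in round $i$ are i.i.d. from
$$Q_i(dx)\propto U_{\gamma_i}(g_i(x))\,\mathcal P_X(dx).$$

## 4 Sample Complexity for General Tasks

Two quantities govern the results:
$$\mathrm{Act}_\gamma(f)=\mathbb E\,U_\gamma(f(X)),\qquad 
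\mathrm{Pas}_\gamma(f)=\sup_{\substack{\rho:\mathcal X\to[0,1]\\ \mathbb E\rho(X)^2\le\gamma^2}}\mathbb E\,U_{\rho(X)}(f(X)).$$
Passive sampling controls only the mean squared estimation error, and that error may concentrate where it is most costly. Uncertainty sampling performs as if the error were spread evenly.

### 4.1 Convergence Analysis

The main difficulty is that the score is computed from an inaccurate model. A confidently wrong prediction attracts too few labels, and a spuriously uncertain one wastes them. A single potential controls both effects. We state the argument abstractly so that Section 5 can reuse it.

**Proposition 1.** Let predictions $z$ lie in a metric space with distance $d$, and let each $z$ determine a regret function $r(\cdot,z)$ and a zero-regret action $a_z$. Let $U_\rho(z)>0$ be bounded in $z$ for each $\rho$. Suppose that, for some $C_0\ge1$:

1. $U_\rho(z)/\rho$ is nondecreasing and $U_\rho(z)/\rho^2$ is nonincreasing in $\rho$.
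2. If $d(z,z')\le\rho$, then $U_\rho(z')\le C_0U_\rho(z)$ and $r(a_z,z')\le C_0U_\rho(z)$.

Put $\eta=(16C_0)^{-2}$. If $d(g_0,f^*)\le1$ pointwise and
$$\mathbb E_{X\sim Q_i}\,d^2(g_{i+1}(X),f^*(X))\le\eta\gamma_i^2\qquad(0\le i<I),\tag{1}$$
then $\mathcal E(\hat\pi)\le C_0^2\,\mathbb E\,U_{\gamma_I}(f^*(X))$.

Condition (1) asks only for accuracy on the distribution that was sampled. Any estimator with a distribution-free guarantee can supply it, including estimators for infinite classes. For finite classes we obtain the following.

**Theorem 1 (Upper bounds).** Let $f^*\in\mathcal F$, let $\max\{1,\log(|\mathcal F|/\delta)\}\le R\le n$, and put $\gamma=\sqrt{R/n}$.

(a) Run Algorithm 1 with $N_i=\lceil CR4^i\rceil$, fitting by maximum likelihood over $\mathcal F$ on all labels collected so far. With probability at least $1-\delta$,
$$\mathcal E(\hat\pi)\le C'\,\mathrm{Act}_\gamma(f^*).$$

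(b) Passive maximum likelihood, followed by the Bayes action of the fitted model, has excess risk at most $C'\,\mathrm{Pas}_\gamma(f^*)$ with probability at least $1-\delta$.

The constants $C,C'$ do not depend on the task, the label space, the class or $\mathcal P_X$. The algorithm refits $O(\log n)$ times. Each query probability is at least $\gamma_i/2$, so it inspects $O(n^{3/2})$ features in expectation.

### 4.2 Minimax Optimality

**Theorem 2 (Lower bounds).** Fix any task, any non-atomic $\mathcal P_X$ and any model $f_0$. Let $n\ge2$, $C\log n\le R\le n$ and $\gamma=\sqrt{R/n}$.

(a) There is a class $\mathcal F\ni f_0$ with $\log|\mathcal F|\le R$ and $\max_{f\in\mathcal F}\mathrm{Act}_\gamma(f)\le C\,\mathrm{Act}_\gamma(f_0)$ on which every active learner satisfies
$$\max_{f^*\in\mathcal F}\mathbb E\,\mathcal E(\hat\pi)\ge\frac{c\kappa}{\log n}\,\mathrm{Act}_\gamma(f_0).$$

(b) The same statement holds for passive learners with $\mathrm{Pas}$ in place of $\mathrm{Act}$. More generally, let $B\ge1$ and $R\ge CB\log n$. The statement with $\mathrm{Pas}$, with its lower bound divided by $B$, holds for all learners whose queried features each have law at most $B\mathcal P_X$.

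Apply Theorem 1 to these classes with $\delta=1/n$ and $2R$ in place of $R$. The failure event costs at most $1/n\le\mathrm{Act}_\gamma$ in expectation, so the bounds match up to $O(\kappa^{-1}\log n)$. In this sense, over classes of log-cardinality $R$,
$$\text{minimax active risk}\;\approx\;\frac Rn\,\mathbb E\Big[1+\max_a b_{\sqrt{R/n}}(a,f^*(X))\Big].$$
As a check, consider binary classification in which the margin is at most $t$ with probability $O(t^\alpha)$, where $\alpha<1$. The formula gives $O((R/n)^{(1+\alpha)/2})$, which is the high-noise exponent of Hanneke and Yang (2015).

Part (b) also limits other scores. A rule whose query probabilities vary by a bounded factor obeys the passive lower bound. This includes entropy and least confidence whenever the predicted probabilities stay away from $0$ and $1$.

### 4.3 Comparison with Passive Learning

The following quantities depend only on the task:
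$$\Omega(\rho)=\sup_pU_\rho(p),\qquad 
\Gamma(\gamma)=\max_{\gamma\le\rho\le1}\min\Big\{\frac{\rho^2}{\gamma^2},\frac{\Omega(\rho)}{\rho^2}\Big\}.$$
We use mixability with randomized actions allowed. The loss is *mixable* if there is $\lambda>0$ such that, for every distribution $\alpha$ on $\mathcal A$, some distribution $\alpha'$ satisfies
$$\int L(a,y)\,\alpha'(da)\le-\lambda\log\int e^{-L(a,y)/\lambda}\alpha(da)\quad\text{for all }y.\tag{2}$$

**Theorem 3 (The gain from active learning).** Let $1\le R\le n$ and $\gamma=\sqrt{R/n}$.

(a) Every model satisfies $\mathrm{Act}_\gamma(f)\le\mathrm{Pas}_\gamma(f)\le2\Gamma(\gamma)\,\mathrm{Act}_\gamma(f)$.

(b) If $\Gamma(\gamma)\ge8$ and $\mathcal P_X$ is non-atomic, there is a class with $\log|\mathcal F|\le R$ on which every passive learner satisfies
$$\max_{f^*\in\mathcal F}\mathbb E\,\mathcal E(\hat\pi)\ge c\,\Gamma(\gamma)\max_{f\in\mathcal F}\mathrm{Act}_\gamma(f).$$

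(c) $\Gamma$ is bounded on $(0,1]$ if and only if the loss is mixable.

(d) Always $\Gamma(\gamma)\le2(n/R)^{1/3}$. For every task with finitely many actions, this order is attained up to a task-dependent constant.

Part (b) separates Algorithm 1 from all passive learners on one and the same class, with no logarithmic loss. Thus every non-mixable loss admits an unbounded gain from uncertainty sampling. For a mixable loss, random sampling already attains the minimax active risk up to $O(\log n)$. In general, $\Omega(\rho)\asymp\rho^s$ gives the gain $(n/R)^{(2-s)/(4-s)}$.

## 5 Extensions and Boundaries

### 5.1 A Fast Rate for Every Decision Set

Suppose that $\mathcal Y$ lies in the unit ball of $\mathbb R^k$ and
$$L(a,y)=v_0(a)+\langle v(a),y\rangle,\qquad\|v(a)\|\le1,$$
with $v_0,v$ continuous. After rescaling, this covers linear optimization over any compact set. It also covers every task with $k+1$ labels, encoded as $0,e_1,\dots,e_k$.

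Only the conditional mean $m^*(x)=\mathbb E[Y\mid X=x]$ now needs a model. The function $H(m)=\min_a\{v_0(a)+\langle v(a),m\rangle\}$ is concave and 1-Lipschitz on all of $\mathbb R^k$. Define $a_m$ and $r(a,m)$ accordingly.

Maximizing the ratio in Definition 1 may be hard over a combinatorial set, so we use a perturbation score. With $G$ standard Gaussian in $\mathbb R^k$, let
$$S_\rho(m)=H(m)-\mathbb EH(m+\rho G),\qquad\hat U_\rho(m)=\int_1^\infty S_{\rho t}(m)\,t^{-3}\,dt .$$
Sampling by this score takes two calls to the optimizer per feature. Draw $T$ with density $t^{-2}$ on $[1,\infty)$. Independently draw $Z$ with density proportional to $\|z\|e^{-\|z\|^2/2}$. Query with probability
$$\frac{r(a_m,\;m+\rho TZ)}{2\rho T\|Z\|}\in[0,1].$$
The resulting query probability is exactly $\hat U_\rho(m)/(2\rho\,\mathbb E\|G\|)$.

**Theorem 4 (Fast rate).** Let $\mathcal F$ be a finite class of maps into the unit ball that contains $m^*$. Suppose $m^*(X)$ has a Lebesgue density bounded above by a function $\varphi\in W^{1,1}(\mathbb R^k)$ with $\int\|\nabla\varphi\|\le V$. Let $\max\{1,\log(|\mathcal F|\log_2(2n)/\delta)\}\le R\le n$.

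Run Algorithm 1 with the perturbation rule, $g_0=0$, $N_i=\lceil CR4^i\rceil$, and least squares on the latest batch. With probability at least $1-\delta$,
$$\mathcal E(\hat\pi)\le C'\,\frac Rn\Big(V\log\frac nR+\sqrt k\Big).$$

If the density is at most $B$ times the uniform density on the ball, a Lipschitz cutoff gives $V\le2kB$. The bound does not depend on the number of actions or the shape of $\mathcal A$. The reason is that a concave Lipschitz function has bounded average curvature, however its kinks are arranged, and uncertainty sampling pays only for the average.

### 5.2 Boundaries

Theorems 1 and 4 assume a well-specified model. Proposition 1 tolerates misspecification only as far as (1) remains true. The optimality in Theorem 2 is over classes of a given size, and a particular class with more structure, such as thresholds, can admit faster learning. The losses are bounded, a factor $\log n$ separates Theorems 1 and 2, and the constants have not been optimized.

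## 6 Summary

Inverting the equivalent-loss equation suggests a variance-to-mean ratio that is defined even when no equivalent loss exists. For every bounded loss, the average of this ratio gives the minimax risk of active learning up to a logarithm, and uncertainty sampling with ordinary retraining attains it. The same score gives the passive minimax risk and identifies the losses for which selective labeling helps.

## References

- Bartlett, P. and Mendelson, S. (2006). Empirical minimization. *Probability Theory and Related Fields*.
- Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.-P. and Bach, F. (2020). Learning with differentiable perturbed optimizers. *NeurIPS*.
- Beygelzimer, A., Dasgupta, S. and Langford, J. (2009). Importance weighted active learning. *ICML*.
- Cesa-Bianchi, N., Gentile, C. and Zaniboni, L. (2006). Worst-case analysis of selective sampling for linear classification. *JMLR*.
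- Dasgupta, S. (2005). Coarse sample complexity bounds for active learning. *NeurIPS*.
- Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*.
- Foster, D., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Hanneke, S. (2025). Agnostic active learning is always better than passive learning. *NeurIPS*.
- Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *JMLR*.
- Huang, Z., Bickford Smith, F. and Rainforth, T. (2026). Loss-driven Bayesian active learning. arXiv:2604.11995.
- Krishnamurthy, A., Agarwal, A., Huang, T.-K., Daumé III, H. and Langford, J. (2017). Active learning for cost-sensitive classification. *ICML*.
- Liu, M., Grigas, P., Liu, H. and Shen, Z.-J. M. (2023). Active learning for contextual linear optimization: a margin-based approach. arXiv:2305.06584.
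- Liu, S. and Li, X. (2023). Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719.
- Mussmann, S. and Liang, P. (2018). Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *NeurIPS*.
- Raj, A. and Bach, F. (2022). Convergence of uncertainty sampling for active learning. *ICML*.
- Sekhari, A., Sridharan, K., Sun, W. and Wu, R. (2023). Selective sampling and imitation learning via online regression. arXiv:2307.04998.
- Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*.
- van Erven, T., Grünwald, P., Mehta, N., Reid, M. and Williamson, R. (2015). Fast rates in statistical and online learning. *JMLR*.
- Vovk, V. (1998). A game of prediction with expert advice. *JCSS*.
- Wan, B., Liu, M., Grigas, P. and Shen, Z.-J. M. (2026). Decision-focused sequential experimental design: a directional uncertainty-guided approach. arXiv:2602.05340.
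- Zhu, Y. and Nowak, R. (2022). Efficient active learning with abstention. arXiv:2204.00043.
- Ziliaskopoulos, K., Vinel, A. and Smith, A. E. (2026). The curvature of regret in contextual linear optimization. arXiv:2610.01980.

## Appendix A Properties of the Task Uncertainty

When $a$ and $p$ are fixed, write $D=L(a,Y)-L(a_p,Y)\in[-1,1]$. Under $p$ it has mean $r$ and standard deviation $\sigma\le1$. Write $b=b_\rho(a,p)$.

### A.1 Proof of Lemma 1

**(a)** The function $\rho b$ is nondecreasing in $\rho$, $b$ is nonincreasing, and $\rho b\le\sigma\le1$.

**(b)** Use $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ for densities. Cauchy–Schwarz and $|D-r|\le2$ give
$$|\mathbb E_qD-r|\le3\sigma h+4h^2 .$$
By the AM–GM inequality,
$$(3\sigma h-r)_+\,(r+\rho\sigma)\le\tfrac14\sigma^2(3h+\rho)^2\le\tfrac52\sigma^2(h^2+\rho^2).$$
Hence $|\mathbb E_qD-r|\le r+4\chi U_\rho(p)$. Maximizing $-\mathbb E_qD$ over $a$ gives the first claim. The second follows from $r(a,q)=\mathbb E_qD+r(a_p,q)$.

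**A two-point construction.** Suppose $b\ge4$. Put $t=2/b\le\frac12$ and $s=t\sigma$, and define the probability distributions
$$dq^\pm=\big(1\pm t(D-r)\big)\,dp .$$
Their midpoint is $p$. Bound $H(q^+)$ using the action $a_p$, and $H(q^-)$ using $a$. This gives
$$J(q^+,q^-)\ge-\tfrac12\mathbb E_{q^-}D=\tfrac12(t\sigma^2-r).$$
Since $t\sigma^2=2(r+\rho\sigma)$ and $|\sqrt{1+x}-1|\le|x|$, we obtain
$$2\rho\le s\le\tfrac12,\qquad h^2(p,q^\pm)\le s^2/2,\qquad J(q^+,q^-)\ge bs^2/8.\tag{3}$$
Define
$$K_p(q,q')=1+\frac{h^2(p,q)+h^2(p,q')}{2\rho^2}.$$
Then (3) gives $K_p(q^+,q^-)\le3s^2/(4\rho^2)$, so
$$J(q^+,q^-)/K_p(q^+,q^-)\ge\rho^2b/6.\tag{4}$$

**(c)** Let $W(p)=\sup J/K_p$, taken over all pairs. Part (b) gives $W\le4U_\rho$, and (4) gives $U_\rho\le5\rho^2+6W$. The triangle inequality gives $K_p\le2\chi K_q$, so $W(q)\le2\chi W(p)$. Therefore
$$U_\rho(q)\le5\rho^2+48\chi U_\rho(p)\le53\chi U_\rho(p).$$

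**(d)** If $\max_ab\ge4$, use (4) at a maximizing action. Its right side is at least $\frac2{15}U_\rho(p)$. Otherwise $U_\rho(p)\le5\rho^2$, and we take a fixed pair with $J\ge\kappa/2$. Since $K_p\le2/\rho^2$, this pair has $J/K_p\ge\kappa\rho^2/4\ge\kappa U_\rho(p)/20$. ∎

### A.2 A Smoothing Lemma

Every distribution is close to one that satisfies a Bernstein condition. We use the following consequence of $e^{-x}\ge1-x+x^2/3$ on $[-1,1]$. For $|D|\le1\le\lambda$,
$$\mathbb Ee^{-D/\lambda}\le1\quad\Longrightarrow\quad\mathbb ED^2\le3\lambda\,\mathbb ED.\tag{5}$$

**Lemma 2.** For every $q$ and $\rho>0$ there is $\tilde q$ with $h(q,\tilde q)\le\rho$ and $U_\gamma(\tilde q)\le13(\gamma/\rho)^2U_\rho(q)$ for all $\gamma>0$.

*Proof.* Put $\lambda=4U_\rho(q)/\rho^2\ge4$. Let $\bar a$ maximize the continuous function
$$Z(a)=\mathbb E_q\,e^{(L(a_q,Y)-L(a,Y))/\lambda},$$
and set $d\tilde q=Z(\bar a)^{-1}e^{(L(a_q,\cdot)-L(\bar a,\cdot))/\lambda}dq$. Since $Z(\bar a)\ge Z(a_q)=1$, Lemma 1(b) gives
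$$2h^2(q,\tilde q)\le\mathrm{KL}(\tilde q\|q)\le r(a_q,\tilde q)/\lambda\le\rho^2+h^2(q,\tilde q).$$
Thus $h(q,\tilde q)\le\rho$.

For every $a$,
$$\mathbb E_{\tilde q}\,e^{-(L(a,Y)-L(\bar a,Y))/\lambda}=Z(a)/Z(\bar a)\le1 .$$
Taking $a=a_{\tilde q}$ in (5) shows that $a_{\tilde q}$ and $\bar a$ have equal losses $\tilde q$-almost surely. For general $a$, (5) then gives $\sigma^2(a,\tilde q)\le3\lambda r(a,\tilde q)$. Hence $U_\gamma(\tilde q)\le\gamma^2(1+3\lambda)\le\frac{13}4\lambda\gamma^2$. ∎

### A.3 Calculations for the Examples

Replacing $\sigma^2$ by $\mathbb E_pD^2=\sigma^2+r^2$ throughout the definition of $b$ gives a value in $[b,b+1]$. It therefore changes $U_\rho$ by at most a factor of two.

*Example 1.* The competing class $j$ has $r=p_1-p_j$ and $\mathbb E_pD^2=p_1+p_j\in[p_1,2p_1]$.

*Example 2.* Put $\Delta=|a-a_p|$. We have $|D|\le\Delta$. On the side of $a_p$ away from $a$, including $a_p$, we have $|D|\ge\min(\tau,1-\tau)\Delta$, and this side has probability at least $\min(\tau,1-\tau)$. So $\mathbb E_pD^2\asymp\Delta^2$. Also $r=\int_{a_p}^a(F_p-\tau)$, which lies between $\frac\Delta2|F_p(\frac{a+a_p}2)-\tau|$ and $\Delta|F_p(a)-\tau|$. Taking suprema gives the formula.

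*Example 3.* Here $r=\Delta^2$ and $\sigma^2=4\Delta^2\operatorname{Var}_pY\le r$.

## Appendix B Proofs of the Main Results

### B.1 Proof of Proposition 1

Let $w_x(\rho)=U_\rho(f^*(x))$, with $w_x(0)=0$, and let $e_i(x)=d(g_i(x),f^*(x))$. Define
$$\Phi_i=\mathbb E\,w_X(e_i(X)),\qquad A_i=\mathbb E\,w_X(\gamma_i).$$
We show by induction that $\Phi_i\le A_i$. This holds for $i=0$ because $e_0\le1$.

Fix $x$, and put $\rho=\max(e_i,\gamma_i)$ and $u=U_{\gamma_i}(g_i(x))$. The two hypotheses give
$$u\le U_\rho(g_i(x))\le C_0w(\rho),\qquad
\frac{w(\rho)}{\rho^2}\le C_0\frac{U_\rho(g_i(x))}{\rho^2}\le\frac{C_0u}{\gamma_i^2}.\tag{6}$$
The first inequality limits wasted queries, and the second limits undersampling. With $\theta=1/16$, the first hypothesis and (6) give
$$w(e_{i+1})\le\max\Big\{1,\frac{e_{i+1}^2}{\theta^2\rho^2}\Big\}w(\theta\rho)\le\theta w(\rho)+\frac{C_0}{\theta}\,\frac{u\,e_{i+1}^2}{\gamma_i^2}.$$
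By (1) and (6),
$$\mathbb E[ue_{i+1}^2]\le\eta\gamma_i^2\,\mathbb Eu\le C_0\eta\gamma_i^2\,\mathbb Ew(\rho).$$
Since $\mathbb Ew(\rho)\le\Phi_i+A_i$, we conclude that
$$\Phi_{i+1}\le\Big(\theta+\frac{C_0^2\eta}\theta\Big)(\Phi_i+A_i)=\frac{\Phi_i+A_i}8\le\frac{A_i}4\le A_{i+1}.$$
Finally, any predictor $g$ with pointwise error $e$ satisfies
$$r(a_{g(x)},f^*(x))\le C_0U_{e(x)}(g(x))\le C_0^2\,w_x(e(x)).\tag{7}$$
Thus $\mathcal E(\hat\pi)\le C_0^2\Phi_I\le C_0^2A_I$. ∎

### B.2 Proof of Theorem 1

By Lemma 1, Proposition 1 applies with $d=h$ and $C_0=106$.

Let $\epsilon_t(f)$ be the conditional expectation of $h^2(f(X_t),f^*(X_t))$ for the $t$-th queried feature, given the earlier queried pairs. For each $f\in\mathcal F$,
$$\prod_{j\le t}\sqrt{\frac{f(Y_j\mid X_j)}{f^*(Y_j\mid X_j)}}\;e^{\epsilon_j(f)}$$
is a nonnegative supermartingale, because the square root has conditional mean $1-\epsilon_j(f)$. By Ville's inequality and a union bound, with probability at least $1-\delta$ all these processes stay below $e^R$. A maximum-likelihood fit $\hat f$ has likelihood ratio at least one. On this event, at every time $t$, it therefore satisfies
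$$\sum_{j\le t}\epsilon_j(\hat f)\le R.\tag{8}$$

**(a)** Take $N_i=\lceil R4^i/\eta\rceil$, so that (8) implies (1). When the algorithm stops, $n<\sum_{i\le I}N_i\le R4^{I+1}/\eta$. Hence $\gamma_I^2\le4\gamma^2/\eta$. Proposition 1 and Lemma 1(a) give $\mathcal E(\hat\pi)\le(4C_0^2/\eta)\,\mathrm{Act}_\gamma(f^*)$.

**(b)** Here (8) gives $\mathbb Eh^2(\hat f(X),f^*(X))\le\gamma^2$. Apply (7), using this error function as $\rho$ in the definition of $\mathrm{Pas}_\gamma$. ∎

### B.3 Proof of Theorem 2

We first record a testing bound for adaptive queries.

**Lemma 3.** Let $P,P'$ be the laws of a learner's internal randomness and transcript under models $f,f'$. For every $s>0$,
$$\mathrm{TV}(P,P')\le\sqrt{2s}+\frac1s\,\mathbb E_P\sum_{t\le n}h^2(f(X_t),f'(X_t)).$$

*Proof.* Stop just before the first query that would take the sum above $s$. Condition on the internal randomness. We claim that, with remaining allowance $s'$, the laws of the remaining stopped transcript have Hellinger affinity at least $1-s'$. This follows by backward induction, since a query with squared distance $x\le s'$ gives affinity at least $(1-x)(1-(s'-x))\ge1-s'$.

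The stopped laws are therefore within $\sqrt{2s}$ in total variation. For any event $E$, it follows that $P(E)-P'(E)\le\sqrt{2s}+P(\text{early stop})$. Markov's inequality bounds the last term. ∎

One construction proves both parts of the theorem.

**Lemma 4.** Let $\mathcal P_X$ be non-atomic, $\beta>0$, $\rho:\mathcal X\to[\beta,1]$ and $T\ge1$. Let $\omega\ge0$ be a bounded function. There is a class $\mathcal F\ni f_0$ such that:

1. $\log|\mathcal F|\le2049\,T\log(7/\beta^2)$.
2. $\mathbb E[\omega\,h^2(f,f_0)/\rho^2]\le2\,\mathbb E\omega$ for all $f\in\mathcal F$.
3. Every learner with $\mathbb E\sum_t\rho(X_t)^2\le T$ under all $f\in\mathcal F$ has worst-case expected excess risk at least $\frac\kappa{160}\,\mathbb E\,U_{\rho(X)}(f_0(X))$.

*Proof.* **Construction.** Apply Lemma 1(d) to $(f_0(x),\rho(x))$. Denote the resulting pair by $q^\pm(x)$, its two-point regret by $J(x)$, and the factor in parentheses by $K(x)\in[1,2/\beta^2]$. Put
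$$M=\lceil2/\beta^2\rceil,\qquad k(x)=\lfloor M/K(x)\rfloor,\qquad d=\lceil2048T\rceil .$$
Then $1/(2K)\le k/M\le1/K$.

Lyapunov's convexity theorem allows a set to be divided into any finite number of pieces that have equal mass under each of two finite non-atomic measures. Use it to divide each level set $\{k=j\}$ into cells $E_{j,l,u}$, indexed by $(l,u)\in[d]\times\mathbb Z_M$, with equal masses under both $J\,d\mathcal P_X$ and $\omega K\,d\mathcal P_X$. Let block $l$ be $\bigcup_{j,u}E_{j,l,u}$. For $\theta\in\mathbb Z_M$, set
$$B_{l,\theta}=\bigcup_j\;\bigcup_{u=\theta}^{\theta+j-1}E_{j,l,u}.$$
A point $x$ of block $l$ belongs to exactly $k(x)$ of these $M$ sets. For either of the two measures $\mu$,
$$\mu(B_{l,\theta})=\frac1d\int\frac kM\,d\mu.\tag{9}$$

A model in $\mathcal F$ makes one choice in each block. Either it equals $f_0$ throughout the block, or it selects $(\theta,\pm)$, equals $q^\pm$ on $B_{l,\theta}$, and equals $f_0$ on the rest of the block. Then $|\mathcal F|\le(2M+1)^d$, which proves claim 1. Claim 2 follows from (9) and
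$$h^2(f_0,q^+)+h^2(f_0,q^-)\le2\rho^2K.\tag{10}$$

**Information.** Choose the blocks independently. Leave each unchanged with probability $\frac12$, and otherwise choose $(\theta,\pm)$ uniformly. Let $T_l$ be the sum of $\rho(X_t)^2$ over queries in block $l$. Conditioning on an event of probability $\frac12$ at most doubles the expectation of a nonnegative variable, so
$$\sum_l\mathbb E[T_l\mid\text{block }l\text{ unchanged}]\le2T .$$
Define
$$I_{l,\theta}=\mathbb E\Big[\sum_t\mathbf 1\{X_t\in B_{l,\theta}\}\big(h^2(f_0,q^+)+h^2(f_0,q^-)\big)(X_t)\;\Big|\;\text{block }l\text{ unchanged}\Big].$$
By (10) and $k/M\le1/K$, the average of $I_{l,\theta}$ over $(l,\theta)$ is at most $4T/d\le1/512$.

Let $P^\pm_{l,\theta}$ be the law of the learner's randomness and transcript given the choice $(\theta,\pm)$ in block $l$. Conditionally on the other blocks, compare each of these with the law for the unchanged block, using Lemma 3 with $s=1/128$. This gives
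$$\mathrm{TV}(P^+_{l,\theta},P^-_{l,\theta})\le\tfrac14+128\,I_{l,\theta}.$$
The average of these distances is at most $\frac12$.

**Risk.** For any decision rule, the regret on $B_{l,\theta}$, averaged over the two signs, is at least $\int_{B_{l,\theta}}J\,d\mathcal P_X$. Integrate this inequality against the common part of $P^+_{l,\theta}$ and $P^-_{l,\theta}$, which has mass $1-\mathrm{TV}$. By (9), the Bayes risk is at least
$$\sum_l\frac1{2M}\sum_\theta\big(1-\mathrm{TV}(P^+_{l,\theta},P^-_{l,\theta})\big)\,\frac1d\,\mathbb E\frac{kJ}M\;\ge\;\frac18\,\mathbb E\frac JK .$$
Lemma 1(d) now gives claim 3. ∎

To prove Theorem 2, take $B=1$ in part (a). Set
$$C_1=20000,\qquad\beta^2=\frac{\gamma^2}{C_1B\log n},\qquad T=2Bn\beta^2 .$$
If $R\ge C_1B\log n$, then $\beta^2\ge1/n$ and $T\ge1$. Since $\log(7n)\le4\log n$, Lemma 4 gives $\log|\mathcal F|\le R$.

**(a)** Use $\rho\equiv\beta$ and $\omega=U_\gamma(f_0)$. Every learner satisfies the budget condition in Lemma 4. The risk bound follows from $U_\beta\ge(\beta/\gamma)^2U_\gamma$. Lemma 1(c), claim 2 and $\beta\le\gamma$ give $\mathrm{Act}_\gamma(f)\le159\,\mathrm{Act}_\gamma(f_0)$ on $\mathcal F$.

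**(b)** Let $\rho_1$ attain at least half the supremum defining $\mathrm{Pas}_\gamma(f_0)$. Use $\rho=(\beta/\gamma)\max(\rho_1,\gamma)$ and $\omega=\rho^2$. Then $\mathbb E\rho^2\le2\beta^2$, so the learners in part (b) satisfy the budget condition. The risk bound follows from $U_\rho\ge(\beta/\gamma)^2U_{\rho_1}$.

For $f\in\mathcal F$, put $e=h(f,f_0)$. Claim 2 gives $\mathbb Ee^2\le4\beta^2\le\gamma^2$. If $\rho'$ is feasible in the definition of $\mathrm{Pas}_\gamma$, then so is $\rho''=\max(\rho',e)/\sqrt2$. Lemma 1(a) and (c) give $U_{\rho'}(f)\le212\,U_{\rho''}(f_0)$ pointwise. Hence $\mathrm{Pas}_\gamma(f)\le212\,\mathrm{Pas}_\gamma(f_0)$. ∎

### B.4 Proof of Theorem 3

The function $\Omega$ inherits the properties in Lemma 1(a), so it is continuous. Write $\Gamma=\Gamma(\gamma)\ge1$.

**(a)** The first inequality follows by taking $\rho\equiv\gamma$. For every $\rho\in[0,1]$, either $\rho^2\le\Gamma\gamma^2$ or $\Omega(\rho)\le\Gamma\rho^2$. In both cases $U_\rho(p)\le\Gamma(U_\gamma(p)+\rho^2)$. Take expectations and use $\gamma^2\le\mathrm{Act}_\gamma(f)$.

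**(b)** Let $\rho$ attain $\Gamma$, and put $\lambda=\Omega(\rho)/\rho^2\ge8$. Choose $a,p$ with $b_\rho(a,p)\ge\lambda/2$. Then (3) supplies $s\ge2\rho$ and $q^\pm$ with
$$h(q^+,q^-)\le\sqrt2\,s,\qquad J(q^+,q^-)\ge\lambda s^2/16 .$$
Let $\theta=1/512$, so that $\Omega(\theta s)\le\theta\,\Omega(s)\le\theta\lambda s^2$. Apply Lemma 2 to $q^\pm$ at resolution $\theta s$. The resulting distributions satisfy
$$h(\tilde q^+,\tilde q^-)\le2s,\qquad U_\gamma(\tilde q^\pm)\le13\lambda\gamma^2/\theta .$$
Lemma 1(b) gives $J(q^+,q^-)\le2J(\tilde q^+,\tilde q^-)+16\,\Omega(\theta s)$. Therefore $J(\tilde q^+,\tilde q^-)\ge\lambda s^2/64$. Lemma 2 at resolution $1$ also supplies a distribution $p_0$ with $U_\gamma(p_0)\le26\gamma^2$.

Take $d=\lfloor R\rfloor$ disjoint cells, each of mass $1/(32ns^2)$. Their total mass is at most $\gamma^2/(32s^2)<1$. Let $\mathcal F$ consist of the $2^d$ models that equal $\tilde q^+$ or $\tilde q^-$ on each cell and $p_0$ elsewhere. Every one of them satisfies
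$$\mathrm{Act}_\gamma(f)\le52\lambda\gamma^4/\rho^2+26\gamma^2\le78\lambda\gamma^2/\Gamma .$$
Two models that differ in one cell have squared Hellinger distance at most $1/(8n)$ for one passive observation. Their $n$-sample laws are therefore within $\frac12$ in total variation. Under the uniform prior, the two-point argument of Lemma 4 bounds the Bayes risk below by
$$\frac d{32ns^2}\cdot\frac12\cdot\frac{\lambda s^2}{64}\ge\frac{\lambda\gamma^2}{8192}.$$
Comparing the last two displays proves the claim.

**(c)** Letting $\gamma\to0$ gives
$$\sup_\gamma\Gamma(\gamma)=\sup_{\rho\le1}\frac{\Omega(\rho)}{\rho^2}=1+\sup_{a,p}\frac{\sigma^2(a,p)}{r(a,p)}.$$
It remains to show that a uniform Bernstein condition is equivalent to mixability. We include the argument, which follows van Erven et al. (2015).

Suppose (2) holds. Its right side increases with $\lambda$, so we may assume $\lambda\ge1$. Apply it to $(1-t)\delta_{a_p}+t\delta_a$ and integrate against $p$. This gives $\mathbb E_p\log(1-t+te^{-D/\lambda})\le0$. Dividing by $t$ and letting $t\downarrow0$ yields $\mathbb E_pe^{-D/\lambda}\le1$. By (5), $\sigma^2\le3\lambda r$.

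Conversely, suppose $\sigma^2\le Br$ for all $a,p$, and put $\lambda=B+1$. Then $\mathbb E_pD^2\le\lambda r$. The inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives $\mathbb E_pe^{-D/\lambda}\le1$. By Jensen's inequality, $H(p)$ is at most the $p$-expectation of the right side of (2), for every $p$. Sion's minimax theorem, applied to the compact set of distributions on $\mathcal A$ and the finitely supported distributions on $\mathcal Y$, produces $\alpha'$.

**(d)** Since $\Omega(\rho)\le2\rho$, the minimum defining $\Gamma$ is at most $(\rho^2/\gamma^2)^{1/3}(2/\rho)^{2/3}\le2\gamma^{-2/3}$.

Now let $\mathcal A$ be finite. Because $\kappa>0$, $H$ is non-affine on some segment, and so has a kink at an interior point $p$ of that segment. Some Bayes action $a$ at $p$ has a different slope along the segment from $a_p$. Both endpoints are absolutely continuous with respect to $p$, so $r(a,p)=0$ and $\sigma(a,p)>0$. Hence $\Omega(\rho)\ge\sigma(a,p)\rho$. Taking $\rho=\gamma^{2/3}$ gives $\Gamma\ge\sigma(a,p)\gamma^{-2/3}$. ∎

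### B.5 Proof of Theorem 4

**Hypotheses of Proposition 1.** Fix $m$. The function
$$\psi(z)=r(a_m,m+z)=H(m)+\langle v(a_m),z\rangle-H(m+z)$$
is convex, satisfies $0\le\psi(z)\le2\|z\|$, and has $\mathbb E\psi(\rho G)=S_\rho(m)$. So $S_\rho/\rho$ is nondecreasing. It is positive because $H$ is not affine. It follows that $\hat U_\rho/\rho$ is nondecreasing and $\hat U_\rho\ge S_\rho$. Moreover,
$$\hat U_\rho/\rho^2=\int_\rho^\infty S_s\,s^{-3}\,ds\tag{11}$$
is nonincreasing. It is finite because $S_s\le s\sqrt k$.

Let $0<\|z\|\le\rho$, $u=z/\|z\|$ and $\xi=\langle G,u\rangle$. Jensen's inequality conditional on $\xi$, followed by convexity along the ray, gives
$$S_\rho(m)\ge\mathbb E\psi(\rho\xi u)\ge\mathbb E[\xi\mathbf 1\{\xi\ge1\}]\,\psi(\rho u)\ge\psi(z)/5 .$$
Thus $r(a_m,m+z)\le5\hat U_\rho(m)$. The same bound at scale $2\rho$ gives
$$S_\rho(m+z)=\mathbb E\psi(z+\rho G)-\psi(z)\le\tfrac12\psi(2z)+\tfrac12\mathbb E\psi(2\rho G)\le3S_{2\rho}(m).$$
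Apply this at every scale $\rho t$ with $t\ge1$ and integrate. We obtain $\hat U_\rho(m+z)\le3\hat U_{2\rho}(m)\le12\hat U_\rho(m)$. So Proposition 1 applies with Euclidean distance and $C_0=12$.

**Estimation.** Condition on the past of round $i$, and fix $g\in\mathcal F$. Put
$$\mu=\mathbb E_{Q_i}\|g-m^*\|^2,\qquad\zeta=\|g(X)-Y\|^2-\|m^*(X)-Y\|^2 .$$
Then $|\zeta|\le4$, $\mathbb E\zeta=\mu$ and $\mathbb E\zeta^2\le16\mu$. Hence $\mathbb Ee^{-\zeta/32}\le e^{-\mu/64}$. The probability that $g$ fits the batch at least as well as $m^*$ is therefore at most $e^{-N_i\mu/64}$.

Take $N_i=\lceil64R4^i/\eta\rceil$. A union bound over $\mathcal F$ and the at most $\log_2(2n)$ rounds proves (1) with probability at least $1-\delta$. As in Theorem 1, $\gamma_I^2\le CR/n$. Consequently
$$\mathcal E(\hat\pi)\le C\,\mathbb E\,\hat U_\gamma(m^*(X)),\qquad\gamma=\sqrt{R/n}.$$

**Average uncertainty.** For $t>0$, the function $H_t(m)=\mathbb EH(m+\sqrt t\,G)$ is smooth, concave and 1-Lipschitz, with bounded second derivatives. It satisfies $\partial_tH_t=\frac12\Delta H_t$. Since $-\Delta H_t\ge0$, domination of the density and integration by parts give
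$$\mathbb E[-\Delta H_t(m^*(X))]\le\int(-\Delta H_t)\,\varphi=\int\langle\nabla H_t,\nabla\varphi\rangle\le V .$$
Integrating over $0<t<s^2$ yields $\mathbb ES_s(m^*(X))\le Vs^2/2$. Use this in (11) for $s\le1$, and use $S_s\le s\sqrt k$ for $s>1$. The result is
$$\mathbb E\,\hat U_\gamma(m^*(X))\le\gamma^2\Big(\frac V2\log\frac1\gamma+\sqrt k\Big),$$
which completes the proof. ∎
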